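# Non-stationary continuity of Lyapunov exponents and its application to almost sure stability of Markov switched time-varying systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study systems switched by an irreducible finite-state Markov chain whose bounded coefficients also vary deterministically in time. Lyapunov functions bound the growth rate of such systems from above. We prove matching lower bounds in three settings, in every dimension and with no irreducibility assumption on the matrices. First, the Lyapunov spectrum of a time-invariant linear system is stable, in mean, under all uniformly small deterministic time-varying perturbations. This extends the continuity theorem of Avila, Eskin and Viana to non-stationary products. Second, suppose that the variation slows down, at any rate, and that the top frozen exponent has constant multiplicity on the limit set. Then the almost sure upper growth rate equals the upper time average of that exponent. Negativity of this average is necessary and sufficient for almost sure local exponential stability of any nonlinear system with this uniform linearization, even when all subsystems are unstable. Third, for arbitrary time variation and switching at integer times with probabilities bounded below, we prove an avalanche principle that tolerates a small positive density of bad blocks.

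## I. Introduction

Random switching models abrupt events such as component faults and packet losses. Many plants exposed to such events also drift in time. Among the stability notions for these systems, almost sure stability is the one that describes the trajectory actually observed [2], [3].

For time-varying subsystems, the usual tool is a family of indefinite multiple Lyapunov functions, which satisfy $\dot V_i\le c_i(t)V_i$ with rates $c_i(t)$ of either sign [4]. Liu, He and Jiang [1] bound the integral of $c_i$ over a sojourn by a function of its length and require a negative mean. They point out that the criterion is conservative, and they leave open the case in which all subsystems are unstable. Behind this lies a basic question: which scalar function of time is the true rate of the switched system? The natural candidate is the *frozen exponent*, the top Lyapunov exponent of the switched system with its coefficients held at their current values.

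Without switching, the answer is classical. Perturbations that tend to zero preserve the exponents of a constant system [5], and slowly varying systems with separated eigenvalues follow their frozen spectrum [6]. These results rest on exponential dichotomies. A randomly switched system usually has none, because long sojourns can exchange the roles of fast and slow directions.

With switching, even constant perturbations are delicate. Furstenberg and Kifer [7] proved continuity of the top exponent for irreducible matrices, and Kifer [8] showed that rare large perturbations can destroy it. Irreducibility was removed in dimension two by Bocker-Neto and Viana [9] and, for Markov products, by Malheiro and Viana [10]. Avila, Eskin and Viana [11] removed it in every dimension for i.i.d. products, and Barrientos [12] obtained pointwise Hölder continuity at simple exponents. All these results compare two stationary systems. For non-stationary products, Goldsheid [13] proved exponential growth and Gorodetski and Kleptsyn [14] proved a law of large numbers, under non-degeneracy conditions that exclude, for instance, diagonal systems.

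To our knowledge, it was not known whether a deterministic perturbation that merely tends to zero can stabilize an exponentially unstable Markov switched linear system. We show that it cannot. Our contributions, all for bounded deterministic coefficients and finitely many modes, are as follows.

- All Lyapunov exponents of a time-invariant system are stable in mean under uniformly small time-varying perturbations of the matrices and of the switching law (Theorem 6). The theorem of [11] is the special case of one mode and a constant perturbation.
- Under slow variation and constant multiplicity of the top frozen exponent, that exponent is the true rate (Theorem 7). When the variation tends to zero, this gives a necessary and sufficient condition for almost sure local exponential stability (Theorem 8).
- For arbitrary time variation and discrete switching with probabilities bounded below, the avalanche principle of [15], [16] survives when each block violates its hypotheses with a small fixed probability (Theorem 10).

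All three results follow from one occupation bound, Lemma 4. Its proof borrows from [11] the induction on the dimension of subspaces lying near the slow directions, and the use of the angle between two trajectories driven by the same noise. The stationary measures and recoupling of [11] are unavailable here. We replace them by cutting trajectories at sparsely occupied levels and superposing the pieces on one switching signal. The proof does not use the theorem of [11].

Section II sets up the model. Section III gives an illustrative example, the occupation bound and the theorems. Section IV contains examples, and Section V concludes.

*Notations:* $|\cdot|$ is the Euclidean norm or the mass of a measure. $\|\cdot\|$ is the operator norm, $\sigma_1\ge\dots\ge\sigma_d$ are singular values, and $\wedge^m$ is the $m$th exterior power. For $x\neq0$ and a subspace $W$, put $\angle(x,W)=\operatorname{dist}(x,W)/|x|$. For subspaces of equal dimension, $\max_{x\in W'}\angle(x,W)$ is a metric, and in particular it is symmetric. The constant $C$ may change from line to line.

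## II. Model formulation and preliminaries

Consider the system
$$\dot x(t)=f_{r(t)}(t,x(t)),\qquad x(0)=\phi\in\mathbb R^d,\tag{1}$$
where $r$ is a Markov chain on a finite set $\mathbb S$ with generator $Q(t)$. Each $f_i$ is measurable in $t$ and locally Lipschitz in $x$, and
$$f_i(t,x)=A_i(t)x+o(|x|)\quad\text{as }x\to0,\text{ uniformly in }t.\tag{2}$$
The parameter $\vartheta(t)=((A_i(t))_{i\in\mathbb S},Q(t))$ is deterministic and measurable. It takes values in a compact set $\Theta$ of parameters with irreducible generators. Let $\Phi(t,s)$ be the transition matrix of $\dot x=A_{r(t)}(t)x$, and put
$$\chi=\limsup_{t\to\infty}\tfrac1t\ln\|\Phi(t,0)\|.$$

**Definition 1.** System (1) is *almost surely locally exponentially stable* (LES a.s.) if, for almost every signal, there are $\rho,M,c>0$ such that $|\phi|\le\rho$ implies $|x(t)|\le Me^{-ct}|\phi|$ for all $t\ge0$.

The constants must be allowed to depend on the signal, since it can stay in an unstable mode for any prescribed time.

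We work with a sampled model, which also covers discrete-time systems. Fix $K\ge1$ and $p>0$, and let $\mathcal G=\{B\in GL_d(\mathbb R):\|B^{\pm1}\|\le e^K\}$.

**Definition 2.** A *step law* $a$ is a family of probability measures $a(i,\cdot)$ on $\mathbb S\times\mathcal G$, $i\in\mathbb S$, with $a(i,\{j\}\times\mathcal G)\ge p$ for all $i,j$. The set $\mathcal L$ of step laws carries the metric
$$D(a,b)=\max_i d_W\big(a(i,\cdot),b(i,\cdot)\big)+\max_{i,j}d_H\big(\operatorname{supp}a(i,\{j\}\times\cdot),\operatorname{supp}b(i,\{j\}\times\cdot)\big).$$
Here $d_W$ is the Wasserstein distance for the cost $1_{j\ne j'}+\|B-B'\|$, and $d_H$ is the Hausdorff distance.

A sequence $(b_k)$ in $\mathcal L$ defines a process. Given the past $\mathcal F_k$, the pair $(r_{k+1},B_k)$ has law $b_k(r_k,\cdot)$, and $\Phi(n,k)=B_{n-1}\cdots B_k$. The *frozen* process with $b_k\equiv a$ and $r_0=i$ has law $\mathbb P^a_i$. One step changes an angle $\angle(x,W)$ by a factor of at most $e^{2K}$.

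Conditioning on $\mathcal F_k$ changes the law of the steps after time $k+n$ by at most $(1-p)^n$ in total variation. Hence the tail variable $\chi$ is a.s. constant, and Fatou's lemma gives
$$\chi\ge\limsup_n\tfrac1n\mathbb E\ln\|\Phi(n,0)\|.\tag{3}$$

**Lemma 1** ([7], [17]). *For each $a\in\mathcal L$ there are numbers $\lambda_1(a)\ge\dots\ge\lambda_d(a)$ such that $\frac1n\ln\sigma_m(\Phi(n,0))\to\lambda_m(a)$, $\mathbb P_i^a$-a.s. If $\lambda_1(a)>\lambda_2(a)$, the following hold.*

1. *There is a random hyperplane $E^-$ such that, a.s., $\frac1n\ln\|\Phi(n,0)|_{E^-}\|\to\lambda_2(a)$ and $\frac1n\ln|\Phi(n,0)z|\to\lambda_1(a)$ for all $z\notin E^-$.*
2. *There are proper deterministic subspaces $F(a,i)$ such that $\mathbb P^a_i[z\in E^-]$ is $1$ for $z\in F(a,i)$ and $0$ otherwise. Moreover, $BF(a,i)=F(a,j)$ for every $(j,B)\in\operatorname{supp}a(i,\cdot)$.*

*Proof.* Everything except (2) is Oseledets' theorem [17]. By [7], under an i.i.d. product of invertible matrices $X$ with $\mathbb E\ln^+\|X^{\pm1}\|<\infty$, each fixed vector has a non-random growth rate. Applied to the products between returns to mode $i$, this gives $\mathbb P^a_i[z\in E^-]\in\{0,1\}$. The vectors with value $1$ form a subspace $F(a,i)$. The Markov property gives $BF(a,i)\subset F(a,j)$ almost surely, hence on the support. All mode transitions are possible, so the dimensions agree. ∎

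Write $\Lambda_m=\lambda_1+\dots+\lambda_m$. The map $B\mapsto\wedge^mB$ induces a Lipschitz map of step laws, with $K$ replaced by $mK$. For $m<d$, the image has top exponent $\Lambda_m$ and first gap $\lambda_m-\lambda_{m+1}$.

**Definition 3.** The sequence $(b_k)$ *$\varepsilon$-tracks* a compact set $\mathcal A\subset\mathcal L$ along $(a_k)\subset\mathcal A$ if $D(b_k,a_k)\le\varepsilon$ and $D(a_{k+1},a_k)\le\varepsilon$ for all $k$.

For such a sequence and fixed $t$, couple the $t$ steps after time $k$ optimally, one at a time, with those of the frozen process $a_k$. Outside an event of probability $C_t\sqrt\varepsilon$, the modes agree and the matrices differ by at most $\sqrt\varepsilon$. We call this the *finite-horizon comparison*. It yields the standard upper bound.

**Lemma 2.** *Let $\Lambda_m$ be continuous on a compact set $\mathcal A$, and let $\eta>0$. There are $T,\varepsilon,C$ such that every $\varepsilon$-tracking sequence satisfies*
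$$\mathbb E\big[\ln\|\wedge^m\Phi(k+T,k)\|\,\big|\,\mathcal F_k\big]\le\sum_{l=k}^{k+T-1}\Lambda_m(a_l)+\frac{\eta T}2.\tag{4}$$
*Moreover, $Z_n=\ln\|\wedge^m\Phi(n,0)\|-\sum_{k<n}\Lambda_m(a_k)$ satisfies $\mathbb EZ_n^+\le\eta n+C$ and $\limsup Z_n/n\le\eta$ a.s.*

*Proof.* The functions $u_t(a)=\max_i\mathbb E_i^a\ln\|\wedge^m\Phi(t,0)\|$ are continuous in $a$ and subadditive in $t$. Along powers of two, $u_t/t$ decreases to $\Lambda_m$, uniformly on $\mathcal A$ by Dini's theorem. The finite-horizon comparison gives (4). By submultiplicativity, $Z_n$ is at most $\eta n/2+C$ plus a martingale with bounded increments. This martingale is $O(\sqrt n)$ in mean and $o(n)$ a.s. ∎

For system (1), let $b_k$ be the law of $(r(k+1),\Phi(k+1,k))$ given $r(k)$. Let $a(\bar\vartheta)$ be the same law for a constant parameter $\bar\vartheta$, and write $\lambda_m(\bar\vartheta)=\lambda_m(a(\bar\vartheta))$.

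**Lemma 3.** *There are $K,p,C,\varepsilon_0$, depending only on $\Theta$, with the following property. If $\bar\vartheta\in\Theta$ and $|\vartheta(t)-\bar\vartheta|\le\varepsilon\le\varepsilon_0$ on $[k,k+1]$, then $b_k,a(\bar\vartheta)\in\mathcal L$ and $D(b_k,a(\bar\vartheta))\le C\varepsilon$.*

*Proof.* The two chains can be coupled to agree on $[k,k+1]$ with probability at least $1-C\varepsilon$. Along a common signal, the transition matrices differ by at most $C\varepsilon$. This bounds $d_W$ and, by compactness, provides $K$ and $p$.

For small $\varepsilon_0$, both chains have rates bounded below on a common strongly connected graph. By inserting short excursions along this graph, either chain approximates any piecewise constant signal in measure with positive probability, whatever its end modes. So each support is the closure of the set of transition matrices of all piecewise constant signals. This bounds $d_H$. ∎

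## III. Main Results

### A. An illustrative example

Let $r$ jump between two modes at rate $1$, with $A_1=\operatorname{diag}(2,-2)$ and $A_2=0$. The exponents are $\pm1$. Let $R$ be the rotation by $\pi/2$, so that $e^{\pi R/2}=R$.

Suppose first that a perturbation may read the signal. On each sojourn in mode 2 of length $S\ge\pi/(2\varepsilon)$, replace $A_2$ by $\frac{\pi}{2S}R$. The perturbation has norm at most $\varepsilon$, and each such sojourn exchanges the axes. The logarithmic growth of either axis becomes an alternating sum of integrable i.i.d. variables, so $\chi=0$. This is Kifer's mechanism [8]. Thus no pathwise estimate based only on the size of the perturbation can give a lower bound.

A deterministic perturbation can imitate this occasionally. Put $t_n=n!$, and let $A_2(t)=\frac{\pi}{2\ln n}R$ on $[t_n,t_n+\ln n]$ for $n\ge2$, with $A_2(t)=0$ elsewhere. Then $A_2(t)\to0$. Given the earlier windows, the signal spends the whole $n$th window in mode 2 with probability at least $c/n$. By the conditional Borel–Cantelli lemma, this happens infinitely often. For such $n$, the growth during $[0,t_n]$ is undone during $[t_n,2t_n]$ up to $o(t_n)$. Therefore
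$$\liminf_{t\to\infty}\tfrac1t\ln\|\Phi(t,0)\|=0\quad\text{a.s.}\tag{5}$$

So trajectories do get caught near the slow axis, for arbitrarily long times. We will nevertheless show that $\chi=1$, because the expected fraction of time spent there is small. If it were not, we could superpose many caught trajectories on one signal. But two trajectories near the slow axis separate exponentially, so they cannot both stay. In higher dimensions they can both stay only if the plane they span is caught too, which leads to an induction.

### B. Ladders and an occupation bound

Fix a sequence $(b_k)$ in $\mathcal L$. A *state* is a pair $(i,W)$ with $W\ne\{0\}$ a subspace. States evolve by the Markov kernel $P_k:(r_k,W)\mapsto(r_{k+1},B_kW)$. A ladder assigns to each state a level, which measures how deeply it is caught.

**Definition 4.** Let $H,T\ge1$ be integers and $\gamma,\delta>0$. An *$(H,T,\gamma,\delta)$-ladder* is a sequence of Borel functions $h_k(i,W)\in\{0,\dots,H\}$ with the following properties. In (L.3)–(L.5) the process starts from any state $(i,W)$ at any time $k$, and $h_n$ is its level at time $n$.

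- **(L.1)** $h_k(i,\mathbb R^d)=0$, and $h_k(i,W')\le h_k(i,W)$ whenever $W\subset W'$.
- **(L.2)** If $\dim W=\dim W'$ and $|h_k(i,W)-h_k(i,W')|\ge2$, then $\angle(x,W)\ge e^{-2KT}$ for some $x\in W'$.
- **(L.3)** $h_{k+1}\le h_k+1$ a.s.
- **(L.4)** $\mathbb P[h_n\ge h_k+2]\le\delta$ for $0\le n-k\le HT$. If $h_k<H$, then $\mathbb P[h_n\ge1]\le\delta$ for $T\le n-k\le HT$.
- **(L.5)** Let $T$ divide $k$, let $h_k<H$, and put $G=\Phi(k+T,k)$. Outside an event of probability $\delta$, there is a unit vector $z\in W$ such that
$$|Gz|^2\angle(Gz,V)^2\ge e^{\gamma T}\|\wedge^2G\|\quad\text{whenever }h_{k+T}(r_{k+T},V)\ge1.$$

These conditions say nothing about how a state leaves level $H$. We call the intervals $[jT,(j+1)T)$ *blocks*.

**Definition 5.** A *$(q,\ell)$-population* consists of measures $\nu_k,\beta_k$, $k\ge0$, on states of dimension $q$ such that, with $\nu_{-1}=0$,
$$\nu_k\le\nu_{k-1}P_{k-1}+\beta_k,\qquad|\nu_k|\le1.$$
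The sources $\beta_k$ must be carried by $\{h_k\le\ell\}$ and have total mass at most $1$ in each block.

**Lemma 4.** *Given $d,K,p,\gamma,q,\ell$ and $\eta>0$, there are $H_0$ and $\delta_0>0$, independent of $T$ and $(b_k)$, with the following property. For every ladder with $H\ge H_0$ and $\delta\le\delta_0$, every $(q,\ell)$-population satisfies*
$$\sum_{j<J}\nu_{jT}\{h_{jT}=H\}\le\eta J\qquad\text{for all }J\ge1.$$

*Proof.* We use downward induction on $q$, for all $\ell$ and $\eta$ at once. The case $q=d$ follows from (L.1). Let $q<d$. Fix $\alpha,\eta'>0$, to be chosen at the end in terms of $\eta,K,p,\gamma$. Put
$$M=\lceil3/\alpha\rceil,\qquad\ell_0=\ell+3,\qquad\ell_1=\ell_0+4M.$$
Assume that $H\ge\ell_1+2$, that $\delta\le1/(3M^2)$, and that $H,\delta$ meet the requirements of the lemma for $(q+1,\ell_1,\eta')$.

*Step 1: every ascent meets a sparsely occupied level.* Call a level $g$ *light at time $k$* if $\ell_0\le g\le\ell_1$ and $\nu_k\{|h_k-g|\le1\}\le\alpha$. Let $(g_k)$ be an integer sequence with $g_{k+1}\le g_k+1$ that passes from below $\ell_0$ to above $\ell_1$. We claim that $g_k$ is light at some time $k$ of this passage.

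Suppose not. The passage contains an interval $[s,s']$ on which $\ell_0\le g_k\le\ell_1$, with $g_s=\ell_0$ and $g_{s'}=\ell_1$. For $u=1,\dots,M$, define $k_u$ as follows.

- If $s'-s\ge MT$, put $k_u=s+uT$.
- Otherwise, let $k_u$ be the first time in $[s,s']$ at which $g_k=\ell_0+4u$.

In both cases $s<k_1<\dots<k_M\le s+MT$. Let $E_u=\{|h_{k_u}-g_{k_u}|\le1\}$, so that $\nu_{k_u}(E_u)>\alpha$.

For $u<v$, a state in $E_u$ at time $k_u$ lies in $E_v$ at time $k_v$ with probability at most $\delta$. This follows from the second part of (L.4) in the first case, and from its first part in the second case. By Bonferroni's inequality, the descendants of $\nu_s$ contribute at most $1+M^2\delta$ to $\sum_u\nu_{k_u}(E_u)$. The sources in $(s,s+MT]$ have mass at most $M+1$, and they must climb at least two levels to reach any $E_u$. Hence
$$3\le M\alpha<1+M^2\delta+M(M+1)\delta\le2,$$
a contradiction.

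*Step 2: cutting at light levels.* Write $\nu_k=c_k\cdot(\nu_{k-1}P_{k-1}+\beta_k)$ with Borel functions $0\le c_k\le1$. We mark mass when it visits a light level, and remove the mark when it has level $0$ at a multiple of $T$.

Formally, let $L_k$ be the set of states whose level is light at time $k$. Put $\tilde c_k=c_k1_{\{h_k\ge1\}}$ if $T$ divides $k$, and $\tilde c_k=c_k$ otherwise. Starting from $\nu^*_{-1}=0$, define
$$\psi_k=1_{L_k}c_k\cdot\big((\nu_{k-1}-\nu^*_{k-1})P_{k-1}+\beta_k\big),\qquad\nu_k^*=\tilde c_k\cdot(\nu_{k-1}^*P_{k-1})+\psi_k.$$
Then $0\le\nu^*_k\le\nu_k$ and $\psi_0=0$. The unmarked mass $\nu_k-\nu_k^*$ is carried by trajectories that have avoided light levels since a time at which their level was at most $\ell$. By (L.3) and Step 1, their level is at most $\ell_1$. Hence
$$\nu_k\{h_k=H\}=\nu^*_k\{h_k=H\}.\tag{6}$$
In a block $I$ starting at $jT$, no mark is removed after the first instant. Therefore
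$$\sum_{k\in I}|\psi_k|\le|\nu_{jT}|+\sum_{k\in I}|\beta_k|\le2.\tag{7}$$

*Step 3: superposition on one signal.* Take one realization $(r_k,B_k)$ of the process. For $s\ge1$, put $p_s(i)=\mathbb P[r_s=i]\ge p$. A *particle* is a pair $\xi=(s,W)$, born at time $s$. At time $k\ge s$ it has position and weight
$$W_k(\xi)=\Phi(k,s)W,\qquad w_k(\xi)=\prod_{s<l\le k}\tilde c_l(r_l,W_l(\xi)).$$
Define a random measure on particles by
$$\mu_k(\{s\}\times dW)=w_k(s,W)\,\frac{\psi_s(\{r_s\}\times dW)}{p_s(r_s)},\qquad1\le s\le k.$$
By the Markov property, the expected image of $\mu_k$ under $\xi\mapsto(r_k,W_k(\xi))$ is $\nu_k^*$.

Call $\xi=(s,W)$ *accepted* if $|\mu_s|\le4/p$ and the particles whose level at time $s$ is within $1$ of that of $\xi$ have $\mu_s$-mass at most $4\alpha/p$. For a fixed $(i,W)\in L_s$, these two masses have conditional means at most $1/p$ and $\alpha/p$ given $r_s=i$. By Markov's inequality, acceptance has conditional probability at least $1/2$. It is $\mathcal F_s$-measurable, hence independent of the later steps given $r_s$.

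Let $\hat\mu_k$ be the restriction of $\mu_k$ to accepted particles. Then
$$\text{the expected image of }\hat\mu_k\text{ is at least }\tfrac12\nu_k^*,\qquad|\hat\mu_k|\le4/p.\tag{8}$$
For the second bound, consider the last time $s\le k$ at which a particle was accepted, and use that weights never increase.

Call an ordered pair $(\xi,\xi')$ of accepted particles *separated* if $\xi'$ is born no later than $\xi$ and their levels differ by at least $2$ at the birth time $s$ of $\xi$. We say that the pair is born at $s$. By (L.2), we can choose measurably $x\in W_s(\xi')$ with $\angle(x,W_s(\xi))\ge e^{-2KT}$. Put
$$x_k=\Phi(k,s)x,\qquad U_k=W_k(\xi)+\mathbb Rx_k.$$
Then $\dim U_k=q+1$, and $U_s$ has level at most $\ell_1$ by (L.1).

Let $\Pi_k$ be the restriction of $\hat\mu_k\otimes\hat\mu_k$ to separated pairs. By (7) and (8), $|\Pi_k|\le16/p^2$, and the pairs born in one block have total mass at most $8/p^2$ at birth. So $p^2/16$ times the expected image of $\Pi_k$ under $(\xi,\xi')\mapsto(r_k,U_k)$ is a $(q+1,\ell_1)$-population. The induction hypothesis gives
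$$\sum_{j<J}\mathbb E\,\Pi_{jT}\{U_{jT}\text{ has level }H\}\le16\eta'J/p^2.\tag{9}$$

*Step 4: separated pairs do not last.* Fix a separated pair born at $s$, and put $j_0=\lceil s/T\rceil$. For $j\ge j_0$, let
$$y_j=-\tfrac1T\ln\angle(x_{jT},W_{jT}(\xi)),\qquad v_j=w_{jT}(\xi)w_{jT}(\xi').$$
Then $y_j\ge0$, $y_{j_0}\le4K$ and $y_{j+1}\le y_j+2K$. Say that $j$ *fails* if $y_{j+1}>y_j-\gamma$. Summing increments gives, for every $J'>j_0$,
$$\gamma(J'-j_0)\le4K+(2K+\gamma)\,\#\{j_0\le j<J':j\text{ fails}\}.$$
Apply this to the initial segments $\{j_0\le j<J:v_{j+1}>t\}$ and integrate over $t>0$. We obtain
$$\gamma\sum_{j_0\le j<J}v_{j+1}\le4Kv_{j_0+1}+(2K+\gamma)\sum_{j_0\le j<J}v_{j+1}1_{\{j\text{ fails}\}}.\tag{10}$$

If $v_{j+1}>0$, both particles have positive level at time $(j+1)T$. Since $\xi$ is born below level $H$, (L.4) gives
$$\mathbb E[v_{j_0+1}\mid\mathcal F_s]\le\delta\,w_s(\xi').\tag{11}$$

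Next suppose that $U_{jT}$ has level below $H$. Write $W=W_{jT}(\xi)$, $x=x_{jT}/|x_{jT}|$ and $G=\Phi((j+1)T,jT)$. Assume that $v_{j+1}>0$ and that the vector $z\in U_{jT}$ of (L.5) exists. By (L.1), both $GW$ and $\mathbb RGx$ have positive level. Write $z\in W+\zeta x$. Then $\zeta\ne0$ and $|\zeta|\angle(x,W)\le1$. Also,
$$|\zeta|\operatorname{dist}(Gx,GW)=|Gz|\angle(Gz,GW),\qquad|Gx||Gz|\angle(Gz,\mathbb RGx)\le\|\wedge^2G\|.$$
It follows that
$$\frac{\angle(Gx,GW)}{\angle(x,W)}\ge\frac{|Gz|^2\angle(Gz,GW)\angle(Gz,\mathbb RGx)}{\|\wedge^2G\|}\ge e^{\gamma T},$$
so $j$ does not fail. Consequently,
$$\mathbb E[v_{j+1}1_{\{j\text{ fails}\}}\mid\mathcal F_{jT}]\le v_j\big(\delta+1_{\{U_{jT}\text{ has level }H\}}\big).\tag{12}$$

Let $S_j$ be the $\Pi_{(j+1)T}$-mass of the pairs born by time $jT$. Integrate (10) over the pairs with $j_0<J$, and use (9), (11) and (12). This gives
$$\sum_{j<J}\mathbb ES_j\le C_1(\delta+\eta')J,\qquad C_1=C_1(K,p,\gamma).\tag{13}$$

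*Step 5: counting.* Let $Y_j$ be the $\hat\mu_{(j+1)T}$-mass of the particles born by time $jT$. For an accepted particle, the accepted particles born no later and not separated from it have mass at most $4\alpha/p$. With (8), this gives
$$Y_j^2\le2S_j+32\alpha/p^2.$$
The particles born in $(jT,(j+1)T]$ have expected mass at most $4$ by (7). By (L.4), each has level $H$ at time $(j+1)T$ with probability at most $\delta$. Thus (6) and (8) give $\nu_{(j+1)T}\{h_{(j+1)T}=H\}\le2\mathbb EY_j+8\delta$. Also $\nu_0\{h_0=H\}=0$. By (13) and the Cauchy–Schwarz inequality,
$$\frac1J\sum_{j<J}\nu_{jT}\{h_{jT}=H\}\le8\delta+2\Big(2C_1(\delta+\eta')+\frac{32\alpha}{p^2}\Big)^{1/2}.$$
Choose $\alpha$ and $\eta'$, and then $\delta_0$, to make the right side at most $\eta$. ∎

### C. Growth rates under small perturbations and slow variation

Let $\mathcal A\subset\mathcal L$ be compact, with $\lambda_1>\lambda_2$ on $\mathcal A$. Call $\mathcal A$ *regular* if $\lambda_1,\lambda_2$ are continuous on $\mathcal A$ and
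$$\mathbb E_i^{a^n}\Big|\tfrac1{t_n}\ln|\Phi(t_n,0)z_n|-\lambda_1(a)\Big|\to0\tag{14}$$
whenever $a^n\to a$ in $\mathcal A$, $z_n\to z\notin F(a,i)$ and $t_n\to\infty$. Regularity will turn out to be automatic. Define
$$\Delta(a,i,z)=\inf_{c\in\mathcal A}\big[D(a,c)+\angle(z,F(c,i))\big],\qquad\Delta(a,i,W)=\max_{z\in W\setminus\{0\}}\Delta(a,i,z).$$
The first function is $1$-Lipschitz in $a$ and in the line through $z$.

**Lemma 5.** *Let $\mathcal A$ be regular. Then $\min_{a,i}\Delta(a,i,\mathbb R^d)>0$. For all $\eta,\rho>0$ there are $\varepsilon,C$ such that, for every $\varepsilon$-tracking sequence, initial mode $i$ and unit vector $z$ with $\Delta(a_0,i,z)\ge\rho$,*
$$\mathbb E\ln|\Phi(n,0)z|\ge\sum_{k<n}\lambda_1(a_k)-\eta n-C\qquad\text{for all }n.$$

*Proof.* Put $\gamma=\frac13\min_{\mathcal A}(\lambda_1-\lambda_2)$. We first prove three facts about the frozen processes, writing $\Phi_t=\Phi(t,0)$.

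*(a) $\Delta(a,i,z)=0$ only if $z\in F(a,i)$.* If $\Delta=0$, there are $a^n\to a$ and $z_n\to z$ with $z_n\in F(a^n,i)$. By Lemma 1, choose $t_n\to\infty$ with $\mathbb E_i^{a^n}\ln|\Phi_{t_n}z_n|\le t_n(\lambda_1(a^n)-2\gamma)$. Then (14) forces $z\in F(a,i)$. Since $F(a,i)$ is proper, compactness also gives the first assertion of the lemma.

*(b) For each $\rho'>0$, $\frac1t\ln|\Phi_tz|-\lambda_1(a)\to0$ in mean, uniformly over $(a,i,z)$ with $|z|=1$ and $\Delta\ge\rho'$.* This follows from (14) by compactness.

*(c) For each $\delta>0$ there is $\rho_*>0$ with the following property. For each $\rho'>0$ there is an integer $t(\rho')\ge1$ such that, if $t\ge t(\rho')$, $|z|=1$ and $\Delta(a,i,z)\ge\rho'$, then*
$$\mathbb P_i^a\big[\,|\Phi_tz|^2\ge e^{2\gamma t}\|\wedge^2\Phi_t\|\text{ and }\Delta(a,r_t,\Phi_tz)\ge3\rho_*\big]\ge1-\delta/2.\tag{15}$$

To prove (c), let $\pi_a$ be a Cesàro limit of the laws of the frozen chain of modes and lines, started outside $F$. It is stationary, and $\int\mathbb E_i^a\ln|B_0z|\,d\pi_a=\lambda_1(a)$, where lines are represented by unit vectors. Any stationary measure with this property gives no mass to $\{z\in F(a,i)\}$, because those vectors grow at rate at most $\lambda_2(a)$. By continuity of $\lambda_1$, every limit of measures $\pi_{a^n}$ with $a^n\to a$ is such a measure for $a$. So (a) and compactness give $\rho_*$ with
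$$\pi_a\{\Delta<4\rho_*\}\le p\delta/8\qquad\text{for all }a\in\mathcal A.$$

Draw a unit vector $z'$ from $\pi_a$ conditioned on mode $i$, independently of the future steps. That mode has $\pi_a$-mass at least $p$. Hence, outside probability $\delta/4$, the trajectory of $z'$ has $\Delta\ge4\rho_*$ at both times $0$ and $t$. Now apply (b), and Lemma 2 with $m=2$. For large $t$, outside a further probability $\delta/4$, both $|\Phi_tz|^2$ and $|\Phi_tz'|^2$ are at least $e^{2\gamma t}\|\wedge^2\Phi_t\|$. Then $\angle(\Phi_tz,\mathbb R\Phi_tz')\le e^{-2\gamma t}\le\rho_*$, which proves (15).

*Construction of a ladder.* Take $H,\delta$ from Lemma 4 for $q=1$, $\ell=0$ and $\eta$. Put
$$\rho_1=\min\{\rho,\rho_*,\min_{a,i}\Delta(a,i,\mathbb R^d)\},\qquad\rho_{l+1}=\tfrac12e^{-2Kt(\rho_l)}\rho_l,$$
$$h_k(i,W)=\#\{1\le l\le H:\Delta(a_k,i,W)<\rho_l\}.$$
Choose $T\ge\max_{l\le H}t(\rho_l)$ so large that $e^{-2KT}\le\rho_H$, that $\rho_1^2e^{\gamma T}\ge2$, and that the mean error in (b) at time $T$ is at most $\eta$ for $\rho'=\rho_H$. Finally, take $\varepsilon\le\rho_H/2$ small enough for the finite-horizon comparisons below, whose horizon is at most $HT$.

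Property (L.1) is immediate. If two levels differ by at least $2$, the values of $\Delta$ differ by at least $\rho_H$. This gives (L.2).

Let $(j,B)$ be a possible step from mode $i$ at time $k$, and let $c\in\mathcal A$. By Lemma 1 there is $B'\in\mathcal G$ with $B'F(c,i)=F(c,j)$ and $\|B-B'\|\le2\varepsilon+D(a_{k+1},c)$. Therefore
$$\angle(z,F(c,i))\le e^{2K}\angle(Bz,F(c,j))+e^K\|B-B'\|.$$
Add $D(a_k,c)\le\varepsilon+D(a_{k+1},c)$, use $1+2e^K\le e^{2K}$, and take the infimum over $c$. The values $\Delta_k=\Delta(a_k,r_k,W_k)$ along any trajectory then satisfy $\Delta_k\le e^{2K}(\Delta_{k+1}+\varepsilon)$. Hence
$$\Delta_{k+t}\ge e^{-2Kt}\Delta_k-2\varepsilon.$$
A state of level $l\le H-2$ has $\Delta_k\ge\rho_{l+1}$, so its level stays at most $l+1$ for $t\le t(\rho_{l+1})$. This gives (L.3), and the first part of (L.4) for these $t$.

Now let the level be $l<H$, and let $t(\rho_{l+1})\le t\le HT$. Choose a unit vector $z\in W$ with $\Delta\ge\rho_{l+1}$, and put $G=\Phi(k+t,k)$. By (15) and the finite-horizon comparison, with probability at least $1-\delta$,
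$$|Gz|^2\ge\tfrac12e^{2\gamma t}\|\wedge^2G\|,\qquad\Delta(a_{k+t},r_{k+t},Gz)\ge2\rho_1.$$
On this event $GW$ has level $0$, which completes (L.4). Also $\angle(Gz,V)\ge\rho_1$ for every $V$ of positive level, and taking $t=T$ gives (L.5).

*Conclusion.* The laws of $(r_k,\mathbb R\Phi(k,0)z)$ form a $(1,0)$-population. By Lemma 4, the expected fraction of blocks that start at level $H$ is at most $\eta$. On any other block, (b) and the finite-horizon comparison show that the conditional mean logarithmic growth falls short of the sum of $\lambda_1(a_k)$ by at most $2\eta T$. On every block the shortfall is at most $2KT$. This proves the lemma with $(2+2K)\eta$ in place of $\eta$. ∎

**Theorem 6.** *For every $a\in\mathcal L$ and $\eta>0$ there are $\varepsilon>0$ and $C$ such that every sequence in $\mathcal L$ with $\sup_kD(b_k,a)\le\varepsilon$ satisfies*
$$\mathbb E\big|\ln\sigma_m(\Phi(n,0))-n\lambda_m(a)\big|\le\eta n+C\qquad(1\le m\le d,\ n\ge0),$$
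*and $|\chi-\lambda_1(a)|\le\eta$ a.s. In particular, every $\lambda_m$ is continuous on $\mathcal L$.*

*Proof.* If $\lambda_1(a)>\lambda_2(a)$, the singleton $\{a\}$ is regular. Indeed, let $z_n\to z\notin F(a,i)$. Almost surely $z\notin E^-$, so $z_n=\zeta_nz+e_n$ with $\zeta_n\to1$ and bounded $e_n\in E^-$. Lemma 1 and bounded convergence give (14).

For general $a$, put $Z^{(m)}=\ln\|\wedge^m\Phi(n,0)\|-n\Lambda_m(a)$ and $Z^{(0)}=0$. For small $\varepsilon$, Lemma 2 gives $\mathbb E(Z^{(m)})^+\le\eta n+C$ for all $m$. We claim that also $\mathbb EZ^{(m)}\ge-\eta n-C$.

If $\lambda_m(a)>\lambda_{m+1}(a)$, this is Lemma 5 for the $m$th exterior power. For $m=d$, it is Lemma 2 for the scalars $1/\det B_k$. For $m=0$, it is trivial. Between consecutive indices of these kinds, $\Lambda_m(a)$ is affine in $m$, so $Z^{(m)}$ is concave in $m$. The claim follows for all $m$.

Thus $\mathbb E|Z^{(m)}|\le3(\eta n+C)$. Taking differences in $m$ and renaming $\eta$ gives the estimate. The bound on $\chi$ follows from (3) and Lemma 2. Constant sequences give continuity. ∎

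**Theorem 7.** *Let $\mathcal A\subset\mathcal L$ be compact, and suppose that the multiplicity of $\lambda_1$ is constant on $\mathcal A$. For every $\eta>0$ there are $\varepsilon>0$ and $C$ such that every sequence that $\varepsilon$-tracks $\mathcal A$ along $(a_k)$ satisfies*
$$\mathbb E\Big|\ln\|\Phi(n,0)\|-\sum_{k<n}\lambda_1(a_k)\Big|\le\eta n+C\qquad\text{for all }n.$$

*Proof.* We first show that every compact set on which $\lambda_1>\lambda_2$ is regular. The exponents are continuous by Theorem 6. Let $a^n,z_n,t_n$ be as in (14), and regard the frozen process $a^n$ as a perturbation of the singleton $\{a\}$. Lemma 5 gives
$$\liminf_n\mathbb E^{a^n}_i\tfrac1{t_n}\ln|\Phi(t_n,0)z_n|\ge\lambda_1(a).$$
By Lemma 2, the excess of this variable over $\lambda_1(a)$ has a positive part that tends to zero in mean. Together these facts give (14).

Let $m$ be the multiplicity. If $m<d$, the $m$th exterior power of $\mathcal A$ is therefore regular, and Lemma 5 gives
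$$\mathbb E\ln\|\wedge^m\Phi(n,0)\|\ge m\sum_{k<n}\lambda_1(a_k)-\eta n-C.$$
For $m=d$, the same bound is Lemma 2 for $1/\det B_k$. Since $\|\wedge^m\Phi\|\le\|\Phi\|^m$, this bounds the mean of $\ln\|\Phi(n,0)\|-\sum_{k<n}\lambda_1(a_k)$ from below. Lemma 2 bounds the mean of its positive part. Renaming $\eta$ completes the proof. ∎

### D. Almost sure stability of time-varying systems with Markov switching

**Assumption 1.** The parameter of system (1) satisfies:

- **(A.1)** $\sup_{0\le s\le1}|\vartheta(t+s)-\vartheta(t)|\to0$ as $t\to\infty$;
- **(A.2)** the multiplicity of $\lambda_1$ is constant on the set $\Theta_\infty$ of limit points of $\vartheta(t)$ as $t\to\infty$.

**Theorem 8.** *Under Assumption 1,*
$$\chi=\bar\lambda:=\limsup_{t\to\infty}\frac1t\int_0^t\lambda_1(\vartheta(s))\,ds\quad\text{a.s.}$$
*Moreover, system (1) is LES a.s. if and only if $\bar\lambda<0$.*

*Proof.* Let $\vartheta_k$ be a point of $\Theta_\infty$ nearest to $\vartheta(k)$, and put $a_k=a(\vartheta_k)$. By (A.1) and Lemma 3, for every $\varepsilon$ some tail of $(b_k)$ $\varepsilon$-tracks the compact set $a(\Theta_\infty)$ along $(a_k)$. A finite initial segment changes $\ln\|\Phi\|$ by a bounded amount. By continuity, $\sum_{k<n}\lambda_1(a_k)=\int_0^n\lambda_1(\vartheta(s))ds+o(n)$.

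Hence
$$\frac1t\Big(\ln\|\Phi(t,0)\|-\int_0^t\lambda_1(\vartheta(s))ds\Big)$$
tends to zero in mean by Theorem 7, and has upper limit at most zero a.s. by Lemma 2. The second fact gives $\chi\le\bar\lambda$. Take times that realize the upper limit $\bar\lambda$, and pass to a subsequence along which the displayed quantity tends to zero a.s. This gives $\chi\ge\bar\lambda$.

Suppose that (1) is LES a.s. By (2) and Gronwall's inequality, $\Phi(t,0)$ is the derivative at $0$ of the map $\phi\mapsto x(t)$. So $\|\Phi(t,0)\|\le Me^{-ct}$, and $\bar\lambda=\chi<0$.

Conversely, let $\bar\lambda=-3\eta<0$. Take $T$ from Lemma 2 with $m=1$, and put $G_j=\Phi((j+1)T,jT)$. By (4) and the martingale strong law, there is a finite random $M\ge1$ with
$$\prod_{j<J}e^{\eta T}\|G_j\|\le Me^{-\eta JT}\qquad\text{for all }J.$$
By (2) and Gronwall's inequality, there is a deterministic $\rho_0$ such that $|x(jT)|\le\rho_0$ implies $|x((j+1)T)|\le e^{\eta T}\|G_j\||x(jT)|$, with $|x(t)|\le C|x(jT)|$ in between. Induction on $j$ gives exponential decay whenever $|\phi|\le\rho_0/M$. ∎

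**Corollary 9.** *If $\vartheta(t)\to\vartheta_\infty$, at any rate, then $\chi=\lambda_1(\vartheta_\infty)$ a.s. System (1) is then LES a.s. if and only if $\lambda_1(\vartheta_\infty)<0$.*

*Proof.* Assumption 1 holds with $\Theta_\infty=\{\vartheta_\infty\}$. ∎

**Remark 1.** By (5), the upper limit defining $\chi$ cannot be replaced by an almost sure limit, even in Corollary 9. The first construction of Section III-A shows that Theorem 6 fails for perturbations that depend on the whole signal.

**Remark 2.** Semi-Markov and renewal signals with phase-type sojourn times, such as Erlang times, are covered by adding the phase to the mode.

### E. Arbitrary time variation with discrete Markov or semi-Markov switching

We now drop slow variation. Call a step law *discrete* if each $a(i,\cdot)$ is finitely supported, with all atoms of mass at least $p$. Such laws arise for arbitrary bounded measurable $A_i(t)$ when the signal switches at integer times and is a function of an irreducible aperiodic finite chain. One samples at a suitable fixed integer period. This includes irreducible aperiodic semi-Markov signals with bounded integer sojourn times.

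The avalanche principle [15], [16] computes the norm of a long product when *every* block has a singular value gap and is well aligned with the next. The following version allows failures, with a probability that does not depend on the length of the product.

**Theorem 10.** *Given $d\ge2$, $K$, $p$ and $\gamma_0,\eta>0$, there are $N_0$ and $\delta_*>0$ with the following property. Let $(b_k)$ be any sequence of discrete step laws. Let $N\ge N_0$ and $0\le\kappa\le\gamma_0/5$, and put $G_j=\Phi((j+1)N,jN)$. Suppose that, for all $j$ and $i$, the event*
$$\mathcal E_j=\big\{\sigma_1(G_j)\ge e^{\gamma_0N}\sigma_2(G_j),\ \ \|G_{j+1}G_j\|\ge e^{-\kappa N}\|G_{j+1}\|\|G_j\|\big\}$$
*has probability at least $1-\delta_*$ given $r_{jN}=i$. Then, almost surely,*
$$\chi_N-\kappa-\eta\le\chi\le\chi_N,\qquad\text{where }\chi_N=\limsup_{J\to\infty}\frac1{JN}\sum_{j<J}\mathbb E\ln\|G_j\|.$$

*Proof.* Put $\gamma=\gamma_0/4$ and $\eta'=\eta/(12K)$. Take $H,\delta$ from Lemma 4 for $q=1$, $\ell=0$ and $\eta'$. Set
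$$\theta=\min\{p/2,\delta/2,\eta'\},\quad\tau_l=\theta^{H+1-l},\quad\delta_*=\frac{\theta\tau_1}{2H},\quad T=2N,\quad s=e^{-\gamma N}.$$
Let $g_j(W)=\|G_j|_W\|/\|G_j\|$ and $g_j(z)=g_j(\mathbb Rz)$. Note that $g_j(z)\le g_j(W)+\angle(z,W)$.

On $\mathcal E_j$, the top left singular vector $u$ of $G_j$ satisfies $g_{j+1}(u)\ge e^{-\kappa N}-s^4$. If also $g_j(z)\ge s$, then $\angle(G_jz,\mathbb Ru)\le s^3$. So, for large $N$,
$$\text{on }\mathcal E_j,\qquad g_j(z)\ge s\ \Longrightarrow\ g_{j+1}(G_jz)\ge\tfrac12e^{-\kappa N}\ge3s.\tag{16}$$

For a trajectory of states $(r_k,W_k)$, put $X_j=\min\{1,(2-g_j(W_{jN})/s)^+\}$. By (16),
$$X_{j+1}\le1_{\{X_j=1\}}+1_{\mathcal E_j^c}.\tag{17}$$
With $j(k)=\lceil k/N\rceil$, define
$$\varphi_k(i,W)=\mathbb E[X_{j(k)}\mid r_k=i,W_k=W],\qquad h_k=\#\{1\le l\le H:\varphi_k>\tau_l\}.$$
We check that this is a ladder.

*(L.1) and (L.2).* The first is clear for large $N$. The function $\varphi_k$ is Lipschitz in $W$ with constant $e^{2KN}/s$, and levels that differ by at least $2$ force values that differ by at least $\tau_1$. The hypothesis implies $\gamma_0\le2K$. So $\tau_1se^{-2KN}\ge e^{-2KT}$ for large $N$, which gives (L.2).

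*(L.3) and (L.4).* Let the level at time $k$ be $l<H$, so that $\varphi_k\le\tau_{l+1}$. By (17), for $0\le n-k\le HT$,
$$\mathbb E\varphi_n\le\varphi_k+2H\delta_*\le2\tau_{l+1}.$$
Suppose $l\le H-2$. Every possible step has probability at least $p$, so $\varphi_{k+1}\le2\tau_{l+1}/p\le\tau_{l+2}$. This is (L.3). Markov's inequality gives $\mathbb P[\varphi_n>\tau_{l+2}]\le2\theta\le\delta$, the first part of (L.4). Both statements are trivial for levels $H-1$ and $H$.

If also $n-k\ge T$, the event $\{X_{j(k)}=1\}$ belongs to $\mathcal F_n$ and has probability at most $\tau_H=\theta$. Off this event, (17) bounds $X_{j(n)}$ by $\sum_{j(k)\le j<j(n)}1_{\mathcal E_j^c}$. Therefore $\mathbb P[\varphi_n>\tau_1]\le\theta+2H\delta_*/\tau_1\le\delta$. This is the second part of (L.4).

*(L.5).* Let $k=jN$, $h_k<H$ and $G=G_{j+1}G_j$. Outside probability $\theta+2\delta_*/\tau_1\le\delta$, the subspace $W$ contains a unit vector $z$ with $g_j(z)>s$, and $\mathbb P[\mathcal E_j\cap\mathcal E_{j+1}\mid\mathcal F_{k+T}]\ge1-\tau_1$.

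If $V$ has positive level at time $k+T$, then $g_{j+2}(V)<2s$ has conditional probability greater than $\tau_1$. So some continuation of the signal satisfies this inequality together with $\mathcal E_j\cap\mathcal E_{j+1}$. For that continuation, applying (16) twice gives $g_{j+1}(G_jz)\ge3s$ and $g_{j+2}(Gz)\ge3s$. Hence
$$\angle(Gz,V)\ge s,\qquad|Gz|\ge s^2\|G_j\|\|G_{j+1}\|,\qquad\|\wedge^2G\|\le s^8\|G_j\|^2\|G_{j+1}\|^2.$$
These inequalities do not involve the continuation. Since $s^{-2}=e^{\gamma T}$, they give (L.5).

*Conclusion.* For a uniformly distributed unit vector $z$, $\mathbb P[g_0(z)<2s]\le C_ds\le\tau_1$ when $N$ is large. So each initial mode has a unit vector $z$ of level $0$. With $z_j=\Phi(jN,0)z$,
$$\ln|z_J|=\sum_{j<J}\ln\|G_j\|+\sum_{j<J}\ln g_j(z_j).$$
By Lemma 4, the level at time $jN$ is $H$ for an expected fraction at most $\eta'$ of the even $j$. At any other even $j$, (16) shows that both $g_{j+1}(z_{j+1})$ and $g_{j+2}(z_{j+2})$ are at least $\frac12e^{-\kappa N}$, outside conditional probability $\theta+2\delta_*\le2\eta'$. Always $g_j\ge e^{-2KN}$. So (3) gives
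$$\chi\ge\chi_N-\kappa-\frac{\ln2}N-6K\eta'\ge\chi_N-\kappa-\eta$$
for large $N$. The variables $\ln\|G_j\|$ are bounded and have exponentially decaying covariances. The strong law and submultiplicativity therefore give $\chi\le\chi_N$. ∎

**Remark 3.** The tolerance $\delta_*$ must depend on the smallest atom. Take i.i.d. matrices equal to $\operatorname{diag}(e,e^{-1})$ with probability $1-\varepsilon$ and to $R$ otherwise, as in [8]. With $\gamma_0=2$ and $\kappa=0$, the event $\mathcal E_j$ fails with probability at most $2N\varepsilon$, and $\chi_N\to1$ as $\varepsilon\to0$. Yet $\chi=0$ for every $\varepsilon>0$.

## IV. Numerical examples

**Example 1.** Let $r$ jump between two modes at rate $1$. Put $c(t)=c_0+\sin\ln(1+t)$, and let (1) have the linear parts
$$A_1(t)=\begin{bmatrix}c(t)+4&0\\0&c(t)-5\end{bmatrix}+E_1(t),\qquad A_2(t)=\begin{bmatrix}c(t)-4&0\\0&c(t)+3\end{bmatrix}+E_2(t).$$
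The $E_i(t)$ are arbitrary bounded measurable matrices that tend to zero. The limit systems are diagonal, with exponents $c$ and $c-1$, so Assumption 1 holds. Since
$$\int_0^t\sin\ln(1+s)\,ds=\frac{1+t}2\big(\sin\ln(1+t)-\cos\ln(1+t)\big)+\frac12,$$
Theorem 8 gives $\chi=c_0+1/\sqrt2$. The system is LES a.s. exactly when $c_0<-1/\sqrt2$, whatever the couplings $E_i$.

For $c_0=-1$, the switched system has exponent about $-0.29$. By Theorem 8 with a single mode, its two subsystems have exponents about $3.71$ and $2.71$. The switched system is thus stable although every subsystem is unstable.

**Example 2.** Take one mode and $A(t)=\operatorname{diag}(\sin\sqrt t,-\sin\sqrt t)-\frac12I$. Condition (A.1) holds, but the two frozen exponents cross. Here $\chi=-\frac12$, whereas $\bar\lambda=\frac2\pi-\frac12>0$. So (A.2) cannot be dropped from Theorem 8.

## V. Conclusion

For bounded systems with finite-state Markov switching, uniformly small deterministic time variation changes the Lyapunov spectrum only slightly in mean, with no non-degeneracy assumption on the matrices. If the variation slows down and the top frozen exponent keeps its multiplicity, the upper time average of that exponent decides almost sure local exponential stability exactly. For discrete switching with probabilities bounded below, gap and alignment conditions on finite blocks determine the growth rate up to a small error under arbitrary time variation.

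Several limitations remain. The tolerances in Theorems 6 and 7 come from compactness and are not explicit. The nonlinear conclusion is local. General sojourn distributions and unbounded coefficients, both allowed in the sufficient conditions of [1], are not covered.
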